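# A STEP-LENGTH ALGORITHM FOR STEEPEST DESCENT ON NON-LIPSCHITZ SUBANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study steepest descent with an Armijo-type rule that keeps the decrease of the objective between two multiples of the squared step-length. The objective is assumed only to be continuous and subanalytic, for example semialgebraic. It need not be locally Lipschitz. We prove that every infinite sequence of such steps that stays in a compact subset of the domain converges to a single stationary point. Stationarity means that there is no Lipschitz field of uniform descent, and it coincides with Clarke stationarity wherever the objective is locally Lipschitz. For closed level sets, the algorithm is well-defined for almost all starting points and initial trial steps. Examples show that the convergence theorem fails if the square is replaced by any other rational power $r\ge1$. The proof rests on a geometric theorem: near each point of a compact subanalytic set there is a strongly convex function, minimal at that point, whose gradient is tangent to a stratification of the set.

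**Keywords:** Steepest descent, forcing function, step-length algorithm, non-Lipschitz optimization, Lipschitz stratification.

## 1. INTRODUCTION

Consider the problem

$$\min\{\varphi(x)\mid x\in D\},\tag{1}$$

where $\varphi$ is continuous on an open set $D\subset R^n$, and the steepest descent iteration

$$x_{k+1}=x_k-\alpha_ks_k,\qquad s_k=\nabla\varphi(x_k)/\|\nabla\varphi(x_k)\|,\qquad\alpha_k>0.\tag{2}$$

The (Fréchet) gradient is required to exist, and to be nonzero, only at the iterates.

Đuranović-Miličić [11] generalized the Armijo algorithm [2] by accepting the first of the steps $1,q^{-1},q^{-2},\dots$ that stays in $D$ and satisfies

$$\varphi(x_k)-\varphi(x_{k+1})\ge\alpha_k\sigma_k(\|\nabla\varphi(x_k)\|),\tag{3}$$

where the $\sigma_k$ are forcing functions. For $\varphi\in C^1$ and $\sigma_k$ lying between two suitable linear functions, she showed that the gradient vanishes at accumulation points in $D$. Her paper leaves the choice of the forcing function free. We ask how far the class of objectives can be enlarged by this choice, if the forcing function may depend on the step-length, and which choice is needed.

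For analytic functions, bounded Armijo sequences converge [1]. For nonsmooth functions, steepest descent with the usual line searches can converge to a point that is not stationary, even in the convex semialgebraic case [3, 18, 24]. Asl and Overton [3] observed that longest steps avoid this failure on their example when the Armijo constant is small enough. The general positive results concern other methods:

- Gradient sampling has been analysed for locally Lipschitz functions [6] and for directionally Lipschitz functions [7].
- Bounded subgradient sequences with steps of order $1/k$ converge for locally Lipschitz subanalytic functions. This was proved by Lai and Song [15] using Lipschitz stratifications; see also Chzhen and Schechtman [8].
- The theory of [4] allows non-Lipschitz functions, but it needs a subgradient whose norm is at most a multiple of the step-length. Proximal steps provide one, while explicit steps near a kink do not.

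We use the test

$$\delta_1\alpha_k^2\le\varphi(x_k)-\varphi(x_{k+1})\le\delta_2\alpha_k^2,\qquad0<\delta_1<\delta_2.\tag{4}$$

Its form is not new: two-sided tests go back to Goldstein [13], and comparison with the squared step appears in [9]. Our main result, Theorem 2, is that (4) makes every sequence (2) that stays in a compact subset of $D$ converge to a stationary point, for every continuous subanalytic $\varphi$. This class contains $\ell_p$ and Schatten-$p$ penalties with rational $0<p<1$, and the spectral abscissa and spectral radius of any matrix depending polynomially on $x$. We know of no earlier convergence theorem for explicit gradient steps on this class.

**Definition 1.** (See [5].) A subset of a real analytic manifold is *subanalytic* if it is locally a projection of a relatively compact semianalytic set. The function $\varphi$ is subanalytic if its graph is subanalytic in $D\times R$.

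We use the standard o-minimal properties of bounded subanalytic sets [10]. In particular, such a set is a finite disjoint union of connected subanalytic $C^1$ manifolds, and its frontier has smaller dimension than the set. A continuous subanalytic function is $C^2$ on an open set of full measure.

**Definition 2.** A point $\bar x\in D$ is *stationary* if there is no Lipschitz map $v:R^{n+1}\to R^n$ such that

$$\langle\nabla\varphi(x),v(x,\varphi(x))\rangle\ge1$$

at all points of differentiability $x$ in some neighbourhood of $\bar x$.

This definition is modelled on the pseudo-gradient fields of Palais [19]. Lemma 9 compares it with the usual conditions.

We write $\lg=\log_2$ and $[v]_Y=\sup_Y\|v\|+\operatorname{Lip}(v|_Y)$. The closed ball with centre $z$ and radius $r$ is $B(z,r)$, and the distance to the empty set is $\infty$. We need five known results.

**Lemma 1.** (Lipschitz stratification; see [17, 20, 21].) Let $X\subset R^N$ be compact and subanalytic, and let finitely many compact subanalytic subsets of $X$ be given. There are compact subanalytic sets $\emptyset=X_{-1}\subset X_0\subset\dots\subset X_N=X$ and a constant $C$ with the following properties.

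(a) Each $M_j=X_j\setminus X_{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Each given subset is a union of *strata*, that is, of connected components of the $M_j$.

(b) Write $T_z=T_zM_j$ for $z\in M_j$, and call a field $v$ *tangent* if $v(z)\in T_z$ for all $z$ in its domain. If $Y$ is compact and $X_{j-1}\subset Y\subset X_j$, then every Lipschitz tangent field $v$ on $Y$ extends to a tangent field $w$ on $X$ with $[w]_X\le C[v]_Y$.

**Lemma 2.** (See [14].) A bounded subanalytic set is a finite union of sets $S$ with the following property, for some constant $C$: any $y,z\in S$ are joined in $S$ by a piecewise $C^1$ arc of length at most $C\|y-z\|$.

**Lemma 3.** (Whitney's extension theorem [22, Ch. VI, Theorem 4], rescaled.) Let $Y\subset R^N$ be closed and $r>0$. Let $g:Y\to R^N$ satisfy

$$\|g\|\le Lr,\qquad\operatorname{Lip}g\le L,\qquad|\langle g(z),y-z\rangle|\le L\|y-z\|^2\quad(y,z\in Y).$$

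Then there is $\psi\in C^1(R^N)$ with $\nabla\psi=g$ on $Y$, $|\psi|\le CLr^2$, $\|\nabla\psi\|\le CLr$ and $\operatorname{Lip}\nabla\psi\le CL$, where $C=C(N)$.

**Lemma 4.** (Finiteness principle; see [12].) Let $F$ assign a nonempty compact convex subset of $R^N$ to each point of a metric space. If $F$ has an $L$-Lipschitz selection on every set of at most $2^N$ points, then it has a $C(N)L$-Lipschitz selection on the whole space.

**Lemma 5.** (Hironaka; see [5, Theorem 0.1 and Section 4].)

(a) A compact subanalytic set of dimension $d$ is the image of a compact analytic manifold of dimension $d$ under an analytic map.

(b) Let finitely many analytic functions on a compact analytic manifold be given, none vanishing identically on a component. There is a surjective analytic map from another compact analytic manifold, which is a local diffeomorphism on a dense open set, with this property: near each point, in suitable coordinates, all the pulled-back functions are monomials times nonvanishing analytic functions.

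## 2. A FUNCTION WITH TANGENT GRADIENT

Throughout this section $X\subset R^N$ is stratified as in Lemma 1. The letter $C$ denotes constants that depend only on the stratified set. Let $P_z$ be the orthogonal projection onto $T_z$, let $Q_z=I-P_z$, and put

$$b(z)=\min\{1,\operatorname{dist}(z,X_{j-1})\}\quad\text{for }z\in M_j.$$

Fix $c\in M_j$. Extend by Lemma 1(b) the fields that vanish on $X_{j-1}$ and equal a column of $P_c$ at $c$. This gives a matrix function $E_c$ on $X$ with

$$E_c(c)=P_c,\qquad\operatorname{range}E_c(z)\subset T_z,\qquad\operatorname{Lip}E_c\le C/b(c).\tag{5}$$

Since $Q_zE_c(z)=0$, it follows that

$$\|Q_zP_c\|\le C\|z-c\|/b(c)\qquad(z,c\in X).\tag{6}$$

When $T_z$ and $T_c$ have the same dimension, the left side equals $\|Q_z-Q_c\|$.

Split each $M_j$ by Lemma 2, and replace each piece by its closure in $M_j$. List the pieces as $S_1,\dots,S_q$ in order of nondecreasing $j$. For $y,z\in S_i$ we have

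$$\|Q_y-Q_z\|\le\frac{C\|y-z\|}{b(z)},\qquad\|Q_z(y-z)\|\le\frac{C\|y-z\|^2}{b(z)}.\tag{7}$$

The second inequality follows by integrating $Q_z\gamma'=(Q_z-Q_\gamma)\gamma'$ along the arc $\gamma$ of Lemma 2. It passes to the closure in $M_j$ by continuity.

The sets $Y_i=S_1\cup\dots\cup S_i$ are compact. Put $Y_0=\emptyset$ and $d_i=\operatorname{dist}(\cdot,Y_i)$. If $S_i\subset M_j$, then $X_{j-1}\subset Y_{i-1}\subset X_j$, so

$$b\ge\min\{1,d_{i-1}\}\quad\text{on }S_i.\tag{8}$$

We first show that every Lipschitz field on $X$ is a tangent field plus a gradient.

**Lemma 6.** Let $0<r\le1$, and let $v:X\to R^N$ satisfy $[v]_X\le1$ and $\|Q_zv(z)\|\le r$ for all $z\in X$. Then there is $\psi\in C^1(R^N)$ such that $v-\nabla\psi$ is tangent on $X$ and

$$|\psi|\le Cr^2,\qquad\|\nabla\psi\|\le Cr,\qquad\operatorname{Lip}\nabla\psi\le C.$$

**Proof:** We correct $v$ on one piece at a time. Suppose that $v$ is tangent on $Y_{i-1}$, that $[v]_X\le C$, and that $\|Q_zv(z)\|\le Cr$. Let $w$ be a tangent extension of $v|_{Y_{i-1}}$ given by Lemma 1(b), with $w=0$ if $i=1$. Then $\|v-w\|\le C\min\{1,d_{i-1}\}$. On $Y_i$ define

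$$g(z)=Q_zv(z)=Q_z(v-w)(z).$$

By (8), $\|v-w\|\le Cb$ on $S_i$. Hence (7) gives, for $y,z\in S_i$,

$$\|g(y)-g(z)\|\le C\|y-z\|,\qquad|\langle g(z),y-z\rangle|=|\langle g(z),Q_z(y-z)\rangle|\le C\|y-z\|^2.$$

The same bounds hold if one of the points lies in $Y_{i-1}$, because $\|g\|\le Cd_{i-1}$.

Lemma 3 gives a function $\psi_i$ with the stated bounds and with $\nabla\psi_i=g$ on $Y_i$. The field $v-\nabla\psi_i$ satisfies our supposition on $Y_i$, with a larger constant. After $q$ corrections, take $\psi=\sum\psi_i$. ∎

The next lemma says that finitely many points can be moved along their strata so that all small distances between them grow.

**Lemma 7.** On every set $Z\subset X$ of at most $2^N$ points there is a tangent field $\eta$ with $\|\eta\|\le C$ and

$$\Big\|\eta(y)-\eta(z)-(y-z)\lg\frac1{\|y-z\|}\Big\|\le C\|y-z\|\qquad(y,z\in Z,\ y\ne z).\tag{9}$$

**Proof:** Regard $Z$ as a point $\mathbf z$ of one of finitely many products $A$ of the manifolds $M_j$. Let $l_1,\dots,l_m$ be the linear forms that give the coordinates of the points and of their differences. Every vector $u$ satisfies $|u_i|\lg(\|u\|/|u_i|)\le\|u\|$. It therefore suffices to find $\eta\in T_{\mathbf z}A$ with

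$$\big|l_i(\eta)+l_i(\mathbf z)\lg|l_i(\mathbf z)|\big|\le C|l_i(\mathbf z)|\quad\text{for all }i,$$

where $0\lg0=0$.

Partition $A$ into finitely many subanalytic manifolds on which each $l_i$ vanishes either everywhere or nowhere, and work on one of them. A form that vanishes everywhere also vanishes on tangent vectors. So we may assume that no $l_i$ vanishes on $A$.

We must bound the distance from the vector $(\lg|l_i(\mathbf z)|)_i$ to the subspace

$$L_{\mathbf z}=\{(l_i(\eta)/l_i(\mathbf z))_i\mid\eta\in T_{\mathbf z}A\}.$$

Equivalently, we must bound $G=\sum c_i\ln|l_i(\mathbf z)|$ on the bounded subanalytic set

$$\{(\mathbf z,c)\mid\mathbf z\in A,\ \|c\|=1,\ c\perp L_{\mathbf z}\}.$$

Partition this set into finitely many subanalytic manifolds, and let $B$ be one of them, of dimension $d$. By construction, the differential form $\sum c_i\,dl_i/l_i$ vanishes on $B$.

Apply Lemma 5(a) to $\overline B$, and discard the components on which the rank of the map is everywhere less than $d$. The remaining image is compact and contains a dense subset of $B$, so it is still $\overline B$. Since $\dim(\overline B\setminus B)<d$, the preimage of $B$ is open and dense.

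After applying Lemma 5(b), we have in local coordinates $l_i=\varepsilon_i(u)\prod_ju_j^{a_{ij}}$ with $\varepsilon_i\ne0$, and the $c_i$ are analytic in $u$. Put $\gamma_j=\sum_ia_{ij}c_i$. The vanishing of the form gives

$$\gamma_j=-u_j\sum_ic_i\,\partial_j\varepsilon_i/\varepsilon_i$$

on a dense set, and hence everywhere. Thus $G=\sum_j\gamma_j\ln|u_j|+\sum_ic_i\ln|\varepsilon_i|$ is locally bounded. By compactness it is bounded. ∎

**Theorem 1.** There is $W\in C^1(R^N)$ with the following properties.

(i) $\nabla W$ is tangent on $X$.

(ii) If $p\in X$, $T_p=\{0\}$ and $0<r\le1$, then $W(z)-\frac12(\lg\frac1r-C)\|z\|^2$ is convex on $B(p,r)$.

(iii) If $p\in X$, $\nu$ is a unit vector orthogonal to $T_p$, and $0<t\le1$, then

$$\big|\langle\nabla W(p+t\nu),\nu\rangle-t\lg(1/t)\big|\le Ct.$$

(iv) For each integer $m\ge1$ there is $W_m\in C^1(R^N)$ such that $\nabla W_m$ is tangent on $X$ and

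$$\operatorname{Lip}\nabla W_m\le Cm,\qquad|W_m-W|+\|\nabla W_m-\nabla W\|\le C2^{-m}.$$

**Proof:** a) *Construction.* Let $\rho$ run through the scales $1,\frac12,\frac14,\dots$. For each $\rho$, take a smooth partition of unity $\{\chi_a\}$ indexed by $a\in(\rho/N)\mathbb Z^N$, with $\operatorname{supp}\chi_a\subset B(a,\rho)$ and $\|\nabla^l\chi_a\|\le C\rho^{-l}$ for $l\le2$.

If $\operatorname{dist}(a,X)\le2\rho$, let $i$ be the least index with $d_i(a)\le2\rho$, and choose $c_a\in S_i\cap B(a,2\rho)$. Summing over these $a$, define

$$\Phi_\rho(z)=\frac12\sum_a\chi_a(z)\|Q_{c_a}(z-c_a)\|^2,\qquad V=\sum_\rho\Phi_\rho.$$

The supports have bounded overlap, so

$$\|\nabla^l\Phi_\rho\|\le C\rho^{2-l}\qquad(l=0,1,2).\tag{10}$$

In particular $V\in C^1(R^N)$.

b) *Second derivatives.* Put $\omega(s)=\min\{s,1/s\}$, with $\omega(0)=0$, and

$$e_\rho(z)=\rho+\sum_{i=1}^q\omega(d_i(z)/\rho).$$

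For every $d\ge0$ we have $\sum_\rho\omega(d/\rho)\le4$. Therefore

$$\sum_\rho e_\rho(z)\le C\quad\text{for all }z\in R^N.\tag{11}$$

We claim the following. If $\operatorname{dist}(z,X)\le4\rho$ and $e_\rho(z)\le e\le1/100$, then there is $c\in X$ with $\|z-c\|\le e\rho$ and $b(c)\ge\rho/(2e)$ such that

$$\|\nabla\Phi_\rho\|\le Ce\rho,\qquad\|\nabla^2\Phi_\rho-Q_c\|\le Ce\qquad\text{on }B(c,2e\rho).\tag{12}$$

Indeed, each $d_i(z)$ is either at most $e\rho$ or at least $\rho/e$, and $d_q(z)$ is of the first kind. Let $i$ be the least index of the first kind, and let $c$ be a point of $Y_i$ nearest to $z$. Then $c\in S_i$ and $d_{i-1}(c)\ge\rho/(2e)$. Since $\rho\le e$, (8) gives the bound on $b(c)$.

If $y\in B(c,2e\rho)\cap\operatorname{supp}\chi_a$, then $d_i(a)\le2\rho<d_{i-1}(a)$. Hence $c_a\in S_i$ and $\|c_a-c\|\le4\rho$. By (7),

$$\|Q_{c_a}-Q_c\|\le Ce,\qquad\|Q_{c_a}(y-c_a)\|\le Ce\rho.$$

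Differentiating $\Phi_\rho$ and using $\sum\chi_a=1$ now gives (12).

It follows that, for all $z\in R^N$ and $p\in X$,

$$\nabla^2\Phi_\rho(z)\succeq-Ce_\rho(z)I,\qquad\|(\nabla^2\Phi_\rho(z)-I)Q_p\|\le C\Big(e_\rho(z)+\frac{\|z-p\|}\rho\Big).\tag{13}$$

The first bound follows from (10) if $e_\rho(z)>1/100$. Otherwise either (12) applies or $\Phi_\rho$ vanishes near $z$. For the second bound, let $e$ be the expression in parentheses. By (10) we may assume $e\le1/100$. Then (12) applies, and (6) gives

$$\|(Q_c-I)Q_p\|=\|Q_pP_c\|\le C\|p-c\|/b(c)\le Ce.$$

c) *On finite sets, $\nabla V$ is tangent up to a Lipschitz field.* Let $Z\subset X$ have at most $2^N$ points, and put

$$e_\rho(Z)=\sum_{z\in Z}e_\rho(z)+\sum_{y,z\in Z}\omega(\|y-z\|/\rho).$$

Then $\sum_\rho e_\rho(Z)\le C$. Call $\rho$ *good* if $e=e_\rho(Z)\le1/100$. At most $C$ scales are not good.

At a good scale, every distance in $Z$ is at most $e\rho$ or at least $\rho/e$. Thus $Z$ splits into clusters of diameter at most $e\rho$, at mutual distances at least $\rho/e$. Apply the claim of b) to one point of each cluster. The cluster lies in the resulting ball $B(c,2e\rho)$. For $z$ in this cluster, put $c_\rho(z)=c$ and

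$$\xi_\rho(z)=E_c(z)(z-c)\in T_z,\qquad R_\rho(z)=\nabla\Phi_\rho(z)-(z-c)+\xi_\rho(z).$$

We can write

$$R_\rho(z)=\big(\nabla\Phi_\rho(z)-Q_c(z-c)\big)+\big(E_c(z)-P_c\big)(z-c).$$

By (5) and (12), $\|\xi_\rho\|+\|R_\rho\|\le Ce\rho$, and $R_\rho$ is $Ce$-Lipschitz on each cluster. The separation of the clusters then gives $[R_\rho]_Z\le Ce_\rho(Z)$.

Sum over the good scales, and use (10) at the others. On $Z$ we obtain

$$\nabla V=\Xi-\xi+R,\qquad\Xi(z)=\sum_{\rho\text{ good}}(z-c_\rho(z)),$$

where $\xi$ is tangent, $[R]_Z\le C$ and $\|\Xi\|\le C$.

The field $\Xi$ satisfies (9). To see this, let $r=\|y-z\|>0$. At each good scale $\rho\ge r$, the points $y,z$ lie in one cluster, so this scale contributes $y-z$ to $\Xi(y)-\Xi(z)$. The number of such scales differs from $\lg(1/r)$ by at most $C$. The scales $\rho<r$ contribute at most $Cr$ in total.

With $\eta$ from Lemma 7 we therefore have $[\Xi-\eta]_Z\le C$. So $\zeta_Z=\eta-\Xi-R$ satisfies $[\zeta_Z]_Z\le C_0$, with $C_0$ independent of $Z$, and $\nabla V+\zeta_Z$ is tangent on $Z$.

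d) *Correction.* Apply Lemma 4 to

$$F(z)=\{\zeta\in R^N\mid\|\zeta\|\le C_0,\ \nabla V(z)+\zeta\in T_z\}.$$

We obtain a field $\zeta$ with $[\zeta]_X\le C$ such that $\nabla V+\zeta$ is tangent on $X$. By Lemma 6, with $r=1$ and after scaling, there is $\psi$ with bounded Lipschitz gradient such that $\zeta-\nabla\psi$ is tangent. Then $W=V+\psi$ satisfies (i).

For (ii), we have $Q_p=I$. Use the second bound in (13) for $\rho\ge r$ and the first for $\rho<r$. By (11), every sufficiently long partial sum of $V$ has Hessian at least $(\lg\frac1r-C)I$ on $B(p,r)$. Pass to the limit and add $\psi$.

For (iii), consider $\langle\nabla\Phi_\rho(p+t\nu)-\nabla\Phi_\rho(p),\nu\rangle$. For $\rho\ge t$, by (13), it differs from $t$ by at most

$$C\int_0^te_\rho(p+s\nu)\,ds+Ct^2/\rho.$$

For $\rho<t$, its absolute value is at most $C\rho$. Sum over $\rho$ and use (11). The contribution of $\psi$ is at most $Ct$, and $\langle\nabla W(p),\nu\rangle=0$ by (i).

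For (iv), let $U_m=W-\sum_{\rho<2^{-m}}\Phi_\rho$. By (10) and (i), there is $C_1$ with $[\nabla U_m]_{R^N}\le C_1m$ and $\|Q_z\nabla U_m(z)\|\le C_12^{-m}$ on $X$. Lemma 6, applied to $\nabla U_m/(C_1m)$ with $r=2^{-m}/m$, gives a function $\psi_m$. Then $W_m=U_m-C_1m\psi_m$ has the required properties. ∎

## 3. A TWO-SIDED MODIFICATION OF THE ARMIJO ALGORITHM

Fix $0<\delta_1<\delta_2$ and an initial trial step $\tau>0$. Stop if $\nabla\varphi(x_k)=0$; such a point is stationary. Otherwise put

$$\Delta(\alpha)=\varphi(x_k)-\varphi(x_k-\alpha s_k),$$

with $\Delta(\alpha)=-\infty$ if $x_k-\alpha s_k\notin D$. Call $\alpha$ *long* if $\Delta(\alpha)<\delta_1\alpha^2$, and *short* if $\Delta(\alpha)>\delta_2\alpha^2$.

If $\tau$ is not long, take $\alpha_k=\tau$. Otherwise bisect $[0,\tau]$: a long midpoint replaces the right end, a short midpoint replaces the left end, and any other midpoint is accepted. Until a short step is met, this is Armijo's halving. The accepted step satisfies

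$$\varphi(x_k)-\varphi(x_{k+1})\ge\delta_1\alpha_k^2,\tag{14A}$$

$$\varphi(x_k)-\varphi(x_{k+1})\le\delta_2\alpha_k^2\quad\text{if }\alpha_k<\tau.\tag{14B}$$

**Lemma 8.** Let $\varphi$ be continuous and subanalytic. For all but countably many $\tau$, the following holds for almost every $x_0\in D$ whose level set $\{x\in D\mid\varphi(x)\le\varphi(x_0)\}$ is closed in $R^n$: every line search is finite, and $\varphi$ is differentiable at every iterate.

**Proof:** If $\nabla\varphi(x_k)\ne0$, all small steps are short. An infinite bisection would therefore give a common limit $\alpha>0$ of short and long steps. Short steps end in the closed level set, so $x_k-\alpha s_k\in D$. Continuity then gives $\delta_2\alpha^2\le\Delta(\alpha)\le\delta_1\alpha^2$, a contradiction.

For differentiability we use a standard argument (compare [16]). Let $D_0$ be an open set of full measure on which $\varphi$ is $C^2$. On its open subset where $\nabla\varphi\ne0$, put $s=\nabla\varphi/\|\nabla\varphi\|$. For each $x$, the equation $\det(I-\alpha s'(x))=0$ has at most $n$ roots $\alpha$. Hence it holds on a set of positive measure for only countably many $\alpha$. For every other $\alpha$, null sets have null preimages under $x\mapsto x-\alpha s(x)$.

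All trial steps are rational multiples of $\tau$. After excluding countably many $\tau$, the points $x_0$ for which some iterate lies outside $D_0$ are thus contained in a countable union of null sets. ∎

**Lemma 9.** Let $\varphi$ be continuous and subanalytic.

(a) If $\varphi$ is Lipschitz near $\bar x$, then $\bar x$ is stationary if and only if $0$ belongs to the Clarke subdifferential $\partial\varphi(\bar x)$.

(b) On the stationary points in any compact subset of $D$, the function $\varphi$ takes only finitely many values.

(c) Suppose that $\varphi=f+\sum|c_i|^{p_i}$ near a stationary point $\bar x$, where $f\in C^1$, $c_i\in C^2$, $p_i>0$, $c_i(\bar x)=0$, and the $\nabla c_i(\bar x)$ are linearly independent. Then $\nabla f(\bar x)$ is a linear combination of the $\nabla c_i(\bar x)$.

**Proof:** (a) The set $\partial\varphi(\bar x)$ is the convex hull of the limits of nearby gradients. If it does not contain $0$, separation gives a constant field $v$ as in Definition 2. Conversely, any such field satisfies $\langle g,v(\bar x,\varphi(\bar x))\rangle\ge1$ for all $g\in\partial\varphi(\bar x)$.

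(b) Stratify by Lemma 1 the graph of $\varphi$ over a compact semialgebraic neighbourhood of the given set. Let $\varphi$ be differentiable at $x$, let $z=(x,\varphi(x))$, and let $\xi=(\xi',\xi^0)\in T_z$, with $\xi^0\in R$. Differentiating along a curve in the stratum gives

$$\xi^0=\langle\nabla\varphi(x),\xi'\rangle.\tag{15}$$

If the tangent space at $\bar z=(\bar x,\varphi(\bar x))$ is not horizontal, then (5) gives a Lipschitz tangent field with $\xi^0\ge1$ near $\bar z$. By (15), a Lipschitz extension of $\xi'$ shows that $\bar x$ is not stationary. The points with horizontal tangent space form finitely many connected $C^1$ submanifolds of strata, and the last coordinate is constant on each of them.

(c) Otherwise let $v(x)$ be the projection of $\nabla f(\bar x)$ onto the orthogonal complement of the $\nabla c_i(x)$. This field is $C^1$ near $\bar x$, and its integral curves preserve every $c_i$. Hence $\langle\nabla\varphi,v\rangle=\langle\nabla f,v\rangle$, which is close to $\|v(\bar x)\|^2>0$ near $\bar x$. This contradicts stationarity. ∎

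**Theorem 2.** Let $\varphi$ be continuous and subanalytic on $D$. Let $\{x_k\}$ be any infinite sequence that satisfies (2), (14A) and (14B) and lies in a compact subset of $D$. Then $\{x_k\}$ converges to a stationary point.

Moreover, with $h_k=\alpha_k/\|\nabla\varphi(x_k)\|$, we have $\sum h_k=\infty$, and the series

$$\sum_kh_k\big\langle\nabla\varphi(x_k),v(x_k,\varphi(x_k))\big\rangle\tag{16}$$

converges for every Lipschitz map $v:R^{n+1}\to R^n$.

**Proof:** After subtracting a constant from $\varphi$, the values $t_k=\varphi(x_k)$ decrease strictly to $0$. Put

$$z_k=(x_k,t_k),\qquad\Delta_k=t_k-t_{k+1},\qquad u_k=z_{k+1}-z_k=-(h_k\nabla\varphi(x_k),\Delta_k).$$

Constants may now depend on the sequence and on $\delta_1$. By (14A),

$$\|u_k\|^2\le C\Delta_k,\qquad\sum\Delta_k=t_0<\infty.\tag{17}$$

Let $K\subset D$ be a finite union of closed balls containing the sequence. Let $X$ be the union of the graph of $\varphi|_K$ and the set $K\times\{0\}$. Stratify $X$ by Lemma 1 so that both sets are unions of strata. By (15),

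$$\langle\xi,u_k\rangle=-(h_k+\Delta_k)\,\xi^0\qquad\text{for all }\xi\in T_{z_k}.\tag{18}$$

The tangent space at $(x_k,0)$ is horizontal. Take $W$ from Theorem 1, and write $\partial_t$ for the derivative in the last coordinate. Property (iii) gives, for large $k$,

$$|\partial_tW(z_k)-t_k\lg(1/t_k)|\le Ct_k.\tag{19}$$

a) *The series $\sum h_kt_k$ converges.* Let $I_m=\{k\mid2^{-m-1}<t_k\le2^{-m}\}$, a finite set of consecutive indices. By (19) and (iv), for large $m$ and $k\in I_m$,

$$\partial_tW_m(z_k)\ge(m-C)t_k-C2^{-m}\ge t_k.$$

Apply (18) to $\xi=\nabla W_m(z_k)$. Taylor's inequality and (17) give

$$W_m(z_{k+1})\le W_m(z_k)-h_kt_k+Cm\Delta_k.$$

Sum over $I_m$, where $\sum_{k\in I_m}\Delta_k\le2^{-m}$, and replace $W_m$ by $W$ at the two ends. We obtain

$$\sum_{k\in I_m}h_kt_k\le\sum_{k\in I_m}\big(W(z_k)-W(z_{k+1})\big)+Cm2^{-m}.$$

Since $W$ is bounded on $X$, summation over $m$ proves the assertion.

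b) *The sequence and the series (16) converge.* Let $\xi$ be a Lipschitz tangent field on $X$. Since $\xi^0(x_k,0)=0$, we have $|\xi^0(z_k)|\le t_k\operatorname{Lip}\xi$. By (18) and a),

$$\sum|\langle\xi(z_k),u_k\rangle|<\infty.$$

If $\psi$ has a Lipschitz gradient, then (17) gives

$$\sum|\psi(z_{k+1})-\psi(z_k)-\langle\nabla\psi(z_k),u_k\rangle|<\infty.$$

By Lemma 6, every Lipschitz field $w$ on $X$ has the form $\xi+\nabla\psi$ with such $\xi$ and $\psi$. Therefore

$$\sum_{j<k}\langle w(z_j),u_j\rangle-\psi(z_k)\quad\text{converges as }k\to\infty.\tag{20}$$

First take the constant field $w=r\nu$, where $\nu$ is a unit vector and $0<r\le1$. Lemma 6 gives $|\psi|\le Cr^2$. By (20), the upper and lower limits of $\langle\nu,z_k\rangle$ differ by at most $2Cr$. Since $r$ and $\nu$ are arbitrary, $z_k$ converges to a point $\bar z=(\bar x,0)$.

Now take $w=(v,0)$. Since $\psi(z_k)$ converges, (20) shows that (16) converges.

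c) *The series $\sum h_k$ diverges.* Suppose the contrary, so that

$$H_k=\sum_{j\ge k}(h_j+\Delta_j)\to0.$$

Stratify $X$ again, with $\{\bar z\}$ as an additional stratum, and take the corresponding function $W$, normalized by $W(\bar z)=0$. Relations (18) and (19) hold for this stratification too, and $\nabla W(\bar z)=0$ by (i).

Write $\lambda_k=\lg(1/t_k)$. For large $k$, the numbers $t_k\lambda_k$ decrease and $\partial_tW(z_k)\le2t_k\lambda_k$. Suppose that $W-\frac\mu2\|\cdot\|^2$ is convex, with $\mu>0$, on a ball containing all $z_j$ with $j\ge k$. Then (18) gives, for these $j$,

$$W(z_{j+1})-W(z_j)\ge-2(h_j+\Delta_j)t_k\lambda_k+\frac\mu2\alpha_j^2.$$

Summing over $j\ge k$, we obtain

$$W(z_k)+\frac\mu2\sum_{j\ge k}\alpha_j^2\le2H_kt_k\lambda_k.\tag{21}$$

We use this inequality twice. By (ii) we may first take $\mu=2$, so for large $k$

$$\|z_k-\bar z\|^2\le W(z_k)\le2H_kt_k\lambda_k\le t_k^{1/2}.$$

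Hence all $z_j$ with $j\ge k$ lie in $B(\bar z,t_k^{1/4})$. By (ii) again, we may now take $\mu=\lambda_k/8$ for large $k$.

Since $\alpha_j\to0$, condition (14B) gives $\sum_{j\ge k}\alpha_j^2\ge t_k/\delta_2$ for large $k$. As $W(z_k)\ge0$, inequality (21) yields

$$\frac{\lambda_kt_k}{16\delta_2}\le2H_kt_k\lambda_k.$$

Thus $H_k\ge1/(32\delta_2)$ for all large $k$, a contradiction.

d) *The limit is stationary.* Otherwise, for the field $v$ of Definition 2, the terms of (16) would be at least $h_k$ for large $k$. This contradicts b) and c). ∎

The rule keeps the R-linear rate of the smooth theory.

**Theorem 3.** Under the assumptions of Theorem 2, suppose that $\varphi$ is $C^2$ near the limit $\bar x$ and that its Hessian at $\bar x$ is invertible. Then $\{x_k\}$ converges at least R-linearly.

**Proof:** By Lemma 9(a), $\nabla\varphi(\bar x)=0$. Let $L$ be a Lipschitz constant of $\nabla\varphi$ near $\bar x$. In the notation above, for large $k$,

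$$\delta_2\alpha_k^2\ge\Delta_k\ge\alpha_k\|\nabla\varphi(x_k)\|-\tfrac12L\alpha_k^2.$$

By (14A), it follows that $\Delta_k\ge\delta_1(\delta_2+L/2)^{-2}\|\nabla\varphi(x_k)\|^2$. Invertibility of the Hessian gives $t_k\le\frac L2\|x_k-\bar x\|^2\le C\|\nabla\varphi(x_k)\|^2$. Thus $t_k$ decreases geometrically, and the result follows from $\|x_k-\bar x\|\le\sum_{j\ge k}\sqrt{t_j/\delta_1}$. ∎

## 4. EXAMPLES

Replace the square in (4) by another power:

$$\delta_1\alpha_k^r\le\Delta_k\le\delta_2\alpha_k^r,\qquad\Delta_k=\varphi(x_k)-\varphi(x_{k+1}).\tag{22}$$

The first two examples show that Theorem 2 then fails for every rational $r\ge1$ other than $2$, whatever the constants $0<\delta_1<\delta_2$.

**(I) For $1\le r<2$, the limit need not be stationary.** Take a rational $p$ with $0<p<2-r$, and let

$$\varphi(a,b)=|a|^p+|b|.$$

Constant fields show that no point other than the origin is stationary. Choose $\varepsilon>0$ with $p\varepsilon^{p-1}>\max\{1,\delta_2\}$ and $\varepsilon^{2-p-r}\le p\delta_1/2$. Start with $0<|a_0|\le\varepsilon$ and $b_0>\varepsilon^p$, and take any sequence (2) that satisfies the left inequality in (22).

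Put $w_k=|a_k|^p$. As long as $|a_k|\le\varepsilon$ and $b_k>0$, we have

$$b_{k+1}=b_k-h_k,\qquad h_k\le\alpha_k|a_k|^{1-p}/p,\qquad\Delta_k\le w_k-w_{k+1}+h_k.$$

We claim that $w_k-w_{k+1}\ge h_k$. If $\alpha_k\ge|a_k|$, this follows from $h_k\le\delta_1\alpha_k^r/2\le\Delta_k/2$. If $\alpha_k<|a_k|$, concavity gives $w_k-w_{k+1}\ge h_kp^2|a_k|^{2p-2}\ge h_k$.

By induction, $|a_k|$ decreases and $\sum h_k\le\varepsilon^p$. Hence $b_k\ge b_0-\varepsilon^p>0$ for all $k$, and no accumulation point is stationary.

Infinite sequences satisfying both inequalities in (22) exist. Indeed, $\Delta(\alpha)/\alpha^r$ is continuous, exceeds $\delta_2$ for small $\alpha$, and is negative for large $\alpha$. So there is an interval of admissible steps, and at most one of them lands on $a=0$.

Since $\|\nabla\varphi\|\ge1$, the case $r=1$ also covers Armijo's test, and the test (3) with $\sigma_k(t)\ge\delta_1t$. In contrast, by Theorem 2, every infinite sequence satisfying (2) and (4) converges to the origin.

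**(II) For rational $r>2$, the sequence need not converge.** Identify $R^4$ with $\mathbb C^2$, with the real inner product, and let $D=\{(u,w)\mid|w|<\bar\varepsilon\}$. Consider the surface

$$x(\theta,\varepsilon)=(e^{3i\theta},\varepsilon e^{i\theta}),\qquad0<\varepsilon<\bar\varepsilon.$$

Choose $c>0$ with $\delta_1<c(r-2)3^{-r/2}<\delta_2$, and let $\bar\varepsilon$ be small. Put $\varepsilon^+=\varepsilon-c\varepsilon^3$, define $\beta\in(\pi/2,\pi)$ by $4\cos^2\beta=1-\varepsilon\varepsilon^+/3$, and let $x^+=x(\theta+\beta,\varepsilon^+)$. Then

$$\langle x-x^+,\partial_\theta x\rangle=-3\sin3\beta-\varepsilon\varepsilon^+\sin\beta=0,\qquad\langle x-x^+,\partial_\varepsilon x\rangle=\varepsilon-\varepsilon^+\cos\beta>0.$$

Let $G=(G_1,G_2)$ be the positive multiple of $x-x^+$ with $\langle G,\partial_\varepsilon x\rangle=(r-2)\varepsilon^{r-3}$. It is a smooth semialgebraic function of $w=\varepsilon e^{i\theta}$. Define $\varphi(u,0)=0$ and, for $w\ne0$,

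$$\varphi(u,w)=|w|^{r-2}+\operatorname{median}\big\{-|w|,\ \langle G_1(w),u-w^3/|w|^3\rangle,\ |w|\big\}.$$

This function is continuous and semialgebraic, and it is smooth near each point of the surface. There $\nabla\varphi=G$, because the two vectors have the same $u$-component and the same inner products with $\partial_\theta x$ and $\partial_\varepsilon x$. So $x\mapsto x^+$ is a step of the form (2).

As $\varepsilon\to0$, we have $\alpha\sim\sqrt3\,\varepsilon$ and $\Delta\sim c(r-2)\varepsilon^r$. Hence (22) holds for small $\bar\varepsilon$.

Along the iteration $\varepsilon_k\to0$, and $\varepsilon_{k+1}=\varepsilon_k(1-c\varepsilon_k^2)$ then forces $\sum\varepsilon_k^2=\infty$. The argument of $u_k$ changes by $3\beta_k-2\pi\sim-\varepsilon_k^2/(2\sqrt3)$ at each step. The sequence lies in a compact subset of $D$ and accumulates at every point of the circle $|u|=1$, $w=0$.

**(III) Without Lipschitz continuity, Clarke stationarity cannot be asserted in Theorem 2.** Let

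$$\varphi(a,b)=|a|^{1/2}+\frac{b^3}{b^2+|a|},\qquad\varphi(0,0)=0.$$

Gradient steps starting on the line $b=0$ remain on it. As in (I), there are infinite sequences on this line satisfying (4). By Theorem 2 they converge to the origin.

For $a\ne0$ we have $|\partial_a\varphi|\ge|a|^{-1/2}/6$ and $|\partial_b\varphi|\le3$, while $\varphi(0,b)=b$. Hence all limiting normals to the epigraph at the origin are orthogonal to $(0,1,1)$. Their closed convex hull does not contain $(0,0,-1)$, so $0$ is not a Clarke subgradient there.

## 5. CONCLUSION

With a two-sided quadratic forcing function, steepest descent converges to a single stationary point for every continuous subanalytic objective, provided that the iterates stay in a compact subset of the domain. The algorithm uses one gradient and one finite line search per iteration, and needs no constants of the problem.

For this class the choice of the forcing function matters: among the rational powers $r\ge1$ of the step-length, only the square gives the convergence theorem.

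We have not bounded the number of iterations in the nonsmooth case. As in the smooth theory, the limit need not be a local minimizer.
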